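# A short proof of perfect reconstruction for Champagne, under corrected hypotheses

Claude

*Autonomous unpublished manuscript*

## Abstract

Champagne reconstructs neural current dipoles from MEG data by fitting one covariance matrix per voxel. Wipf et al. (2010) state that, for sufficiently sparse sources and vanishing noise, the global minimum of its cost function recovers the sources, and that uncorrelated dipoles create no other local minima. We show that the first claim is false as printed, even on an open set of sources, and give a short, self-contained proof of a corrected theorem. For noise covariances of bounded condition number, recovery holds under the original sparsity bound for almost all dipoles of fixed unknown orientation, however they are correlated. It holds for all sources under a stronger, rank-dependent bound. The second claim needs no sparsity bound: for uncorrelated dipoles, the cost gap between every local minimum and the global one vanishes with the noise. The proof uses first-order optimality conditions and elementary linear algebra.

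## Introduction

Magnetoencephalography (MEG) records the magnetic field of neural currents with $d_b$ sensors at $d_t$ time points. Each of $d_s$ voxels carries a dipole $S_i\in\mathbb R^{d_c\times d_t}$, which reaches the sensors through a known lead-field $L_i\in\mathbb R^{d_b\times d_c}$. Noise-free data therefore take the form

$$B=\sum_{i=1}^{d_s}L_iS_i=LS. \tag{1}$$

The task is to recover $S$ when only $d_a$ of the dipoles are active, that is, nonzero.

Sparse Bayesian learning (Tipping, 2001) approaches such problems by estimating prior variances from the data. For scalar sources, its minima were analyzed by Wipf and Rao (2004, 2007), and the uncorrelated case was taken further by Balkan et al. (2014). Global-minimum results for related block models appear in Zhang and Rao (2011) and Zhang et al. (2024). The Champagne method of Wipf et al. (2010) gives each dipole an unrestricted covariance matrix. Their Theorem 1 assumes

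$$d_ad_c<\operatorname{spark}(L)-1, \tag{2}$$

where the spark is the size of the smallest dependent set of columns (Donoho and Elad, 2003). It asserts two properties in the noiseless limit: the global minimum is unique and recovers $S$, and there are no other local minima if distinct dipoles are uncorrelated.

The original proof is the only one we know for this model. It passes to a dual penalty on the sources (Wipf and Nagarajan, 2008), expands that penalty for small noise, and invokes the uniqueness theorems of Cotter et al. (2005) and Elad (2006), discarding a null set of sources. The second property is obtained from an exact-fit theorem of Wipf and Nagarajan (2007).

The expansion, their Lemma 1, charges $d_c$ dimensions for every voxel in use. A singular covariance block pays for fewer, and this makes the first property false. **We therefore cannot prove the printed statement, and prove a corrected one instead.** The correction is to count each dipole according to its rank.

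Our proof needs neither the dual problem nor any of the results just cited. The first property follows from $\log(1+x)\le x$ and a dimension count. The second follows from two directional derivatives and the Cauchy–Schwarz inequality.

The Modeling assumptions section fixes notation. The Conditions for perfect reconstruction section states the theorem, and the Counterexamples section shows why the hypotheses had to change. The two appendices contain the whole proof.

## Modeling assumptions

Throughout, $B=LS$ with $S\ne0$, and every $L_i$ has full column rank, as Eq. (2) already implies. We divide $S$ and $B$ by $\sqrt{d_t}$, so that the empirical correlations are $C_{ij}=S_iS_j^T$ and $C_b=BB^T$.

Given a noise covariance $\Sigma_\varepsilon\succ0$, Champagne minimizes

$$\mathcal L(\Gamma)=\operatorname{tr}[C_b\Sigma_b^{-1}]+\log|\Sigma_b|,\qquad \Sigma_b=\Sigma_\varepsilon+L\Gamma L^T, \tag{3}$$

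over block-diagonal matrices $\Gamma$ with $d_c\times d_c$ blocks $\Gamma_i\succeq0$. A global minimizer exists because $\log|\Sigma_b|\to\infty$ as $\|\Gamma\|\to\infty$. The source estimate and its posterior covariance are

$$\hat S=\Gamma L^T\Sigma_b^{-1}B,\qquad K=\Gamma-\Gamma L^T\Sigma_b^{-1}L\Gamma\succeq0. \tag{4}$$

## Conditions for perfect reconstruction

Let $A$ be the set of active voxels, and write $L_T=[L_i]_{i\in T}$ for any set $T$ of voxels. Define

$$\rho=\sum_i\operatorname{rank}S_i,\qquad r=\operatorname{rank}B\le\rho,\qquad \Gamma^*=\operatorname{diag}(C_{11},\dots,C_{d_sd_s}).$$

Call $S$ *generic* if, for every $T$, the inclusion $\operatorname{range}B\subseteq\operatorname{range}L_T$ implies $\operatorname{range}L_A\subseteq\operatorname{range}L_T$.

Almost every $S$ supported on $A$ is generic. Indeed, it suffices that one vector $Bw$ avoid those of the finitely many subspaces $\operatorname{range}L_A\cap\operatorname{range}L_T$ that are proper in $\operatorname{range}L_A$. The same holds for dipoles of fixed orientation, $S_i=o_is_i^T$, with *any* prescribed nonzero time courses $s_i$ and almost every choice of the moments $o_i\in\mathbb R^{d_c}$. To see this, take $w$ with all $s_i^Tw\neq0$, so that $(o_i)\mapsto Bw$ is a linear map onto $\operatorname{range}L_A$.

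**Theorem 1.** *The cost function $\mathcal L$ has the following two properties.*

*1) Let $\Sigma_\varepsilon\to0$ with bounded condition number, and assume one of the following:*

- *(a) $\rho\,d_c<\operatorname{spark}(L)-1$ and $S$ is generic;*
- *(b) $(d_a+\rho-r+1)\,d_c<\operatorname{spark}(L)$.*

*Then, with no further restriction on $C_{ii}$ or $C_{ij}$, every choice of global minimizers satisfies $\Gamma\to\Gamma^*$ and $\hat S\to S$.*

*2) Let $C_{ij}=0$ for all $i\ne j$, and let $\Sigma_\varepsilon\to0$ in any manner. Then every choice of local minimizers satisfies $\Sigma_b\to C_b$ and $\mathcal L(\Gamma)-\min\mathcal L\to0$. If the hypotheses of Property 1 also hold, these local minimizers satisfy $\Gamma\to\Gamma^*$ and $\hat S\to S$.*

The proof is in Appendix B. When each dipole has a fixed unknown orientation, and in particular when $d_c=1$ or $d_t=1$, we have $\rho=d_a$. Condition (a) is then exactly Eq. (2), with a null set excluded as in the original proof.

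Condition (b) excludes no null set. It reduces to $(d_a+1)d_c<\operatorname{spark}(L)$ when $r=\rho$. This covers uncorrelated dipoles, and also correlated rotating dipoles whose component time courses are linearly independent.

Property 2 does not need Eq. (2). Both properties identify the limit explicitly, and both cover more than the case $\Sigma_\varepsilon=\varepsilon I$, $\operatorname{spark}(L)=d_b+1$ written out by Wipf et al. (2010). As in their statement, the conclusions concern the limit rather than a fixed positive noise level.

Several ingredients are inherited. Reading sparsity from the coefficient of $\log\varepsilon$ is the idea of the original proof and goes back to Wipf and Rao (2004). That matrix-valued hyperparameters penalize rank is used by Xin and Wipf (2014). Genericity through a finite union of subspaces is the standard argument behind results such as that of Elad (2006). For $d_c=1$, condition (b) is the familiar bound $2d_a<\operatorname{spark}(L)+r-1$ (Cotter et al., 2005; Chen and Huo, 2006; Davies and Eldar, 2012). Property 2 is a stable version of the exact-fit theorem of Wipf and Nagarajan (2007). Stability is needed here because, under Eq. (2), $C_b$ is singular and never equals $\Sigma_b$.

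## Counterexamples

The first example shows that removing a null set does not repair the printed theorem.

**Proposition 1.** *Let $d_c\ge2$, $d_a\ge1$ and $d_t\ge d_ad_c$. There is a lead-field with $\operatorname{spark}(L)=(d_a+1)d_c$, so that Eq. (2) holds, and a nonempty open set of sources on $d_a$ fixed voxels, such that for $\Sigma_\varepsilon=\varepsilon I$:*

- *for all small $\varepsilon$, some global minimizer gives $\hat S_i=0$ at every active voxel;*
- *if $C_{ij}\ne0$ for some $i\ne j$, no sequence of global minimizers gives $\hat S\to S$ as $\varepsilon\to0$.*

**Proof.** Set $d_b=(d_a+1)d_c-1$. Take $L_A$ of full column rank, and let $V$ be its range. Choose vectors $u_k\in V$ whose outer products $u_ku_k^T$ form a basis of the symmetric matrices with range in $V$. For each $k$, add an inactive voxel whose lead-field has range $\operatorname{span}(u_k)+V^\perp$. This range meets $V$ transversally in a line.

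A small generic perturbation of $L$ makes the spark $d_b+1$. The intersections remain lines and their outer products remain a basis, so we keep the names $V$ and $u_k$.

Consider the sources on $A$ for which $C_b=\sum_k\alpha_ku_ku_k^T$ with every $\alpha_k>0$. They form an open set, which is nonempty because $d_t\ge\dim V$. Let $R$ be the orthogonal projector onto $V^\perp$, and write

$$\mathcal L(\Gamma)=\Big\{\operatorname{tr}[(C_b+\varepsilon R)\Sigma_b^{-1}]+\log|\Sigma_b|\Big\}-\varepsilon\operatorname{tr}[R\Sigma_b^{-1}].$$

Since $x-\log x$ has its only minimum at $x=1$, the expression in braces has its only minimum at $\Sigma_b=C_b+\varepsilon R$. The last term is minimized there too, because $\Sigma_b\succeq\varepsilon I$.

For small $\varepsilon$, the matrix $C_b-\varepsilon(I-R)$ is still a positive combination of the $u_ku_k^T$. The optimal $\Sigma_b$ is therefore attained using inactive voxels alone, which proves the first claim.

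Every global minimizer has this same $\Sigma_b$, so $\operatorname{range}(L\Gamma)\subseteq V$ and $\hat SB^T=\Gamma L^T(I-R)=\Gamma L^T$. If $\hat S\to S$, then

$$\Gamma_iL_i^T\to S_iB^T=\sum_{j\in A}C_{ij}L_j^T\qquad(i\in A).$$

The columns of $L_A$ are independent, so $C_{ij}=0$ for $j\ne i$. ∎

These sources have $r=\rho$, and the two sides of (b) are equal. Thus the strict inequality in (b) cannot be relaxed.

A second example shows that the other two qualifications in Property 1 cannot be dropped. Let $d_c=d_t=1$, let $L_1,\dots,L_4$ be the standard basis of $\mathbb R^4$, and define $L_5$ by

$$B=L_1+L_2=L_3+L_4+L_5.$$

The spark is 5, so both representations satisfy Eq. (2).

*Genericity.* The two-voxel source satisfies (b) and is recovered when $\Sigma_\varepsilon=\varepsilon I$. Hence the three-voxel source is not recovered, although it satisfies the inequality in (a).

*Bounded condition number.* Let $\Sigma_\varepsilon$ act as $\varepsilon$ on $\operatorname{span}(L_3,L_4,L_5)$ and as $\varepsilon^3$ on its orthogonal complement. Then $\Gamma=\operatorname{diag}(0,0,1,1,1)$ has cost $3\log\varepsilon+O(1)$. Minimizers recovering the two-voxel source would eventually have $\Gamma_1,\Gamma_2\ge1/2$, by Eq. (6) below. Their cost would be at least $2\log\varepsilon-\log4$, so they could not be global.

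## Conclusion

With well-conditioned vanishing noise, the original sparsity bound guarantees recovery of generic dipoles of fixed orientation. Rotating dipoles require a stronger bound. For linearly independent component time courses, condition (b) is the best possible bound in terms of spark. We have not determined the best bound for rotating dipoles with dependent time courses. For uncorrelated dipoles, suboptimal local minima disappear in the noiseless limit however many sources are active.

## Appendix A. First-order conditions

Put $G=\Sigma_b^{-1}-\Sigma_b^{-1}C_b\Sigma_b^{-1}$. The derivative of $\mathcal L$ in a direction $\Delta$ is $\operatorname{tr}[GL\Delta L^T]$.

Let $\Gamma$ be a local minimizer. The matrix $\Gamma+t\Gamma^*$ is feasible for $t\ge0$, and $(1+t)\Gamma$ is feasible for $|t|<1$. Hence

$$\operatorname{tr}[GL\Gamma^*L^T]\ge0,\qquad \operatorname{tr}[GL\Gamma L^T]=0. \tag{5}$$

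For any symmetric $H$, the block $\Gamma_i+t\Gamma_iH\Gamma_i$ is also feasible when $|t|$ is small. So $\Gamma_iL_i^TGL_i\Gamma_i=0$. By Eq. (4), this is the usual fixed-point equation of the EM algorithm,

$$\Gamma_i=\hat S_i\hat S_i^T+K_{ii}. \tag{6}$$

## Appendix B. Proof of Theorem 1

### Property 1

Let $\varepsilon$ be the smallest eigenvalue of $\Sigma_\varepsilon$, so that $\|\Sigma_\varepsilon\|=O(\varepsilon)$. We prove the conclusion for every sequence of *local* minimizers that satisfies

$$\mathcal L(\Gamma)\le(d_b-\rho)\log\varepsilon+O(1). \tag{7}$$

Global minimizers satisfy Eq. (7) because $\Gamma^*$ does. Indeed, $L\Gamma^*L^T$ has rank at most $\rho$, which bounds the determinant. Cauchy–Schwarz gives $C_b\preceq d_aL\Gamma^*L^T$, which bounds the trace term by $d_ad_b$.

It suffices to show that every such sequence has a subsequence with the claimed limits. We may therefore assume that the bounded matrices $Q_i=\Gamma_i/(1+\operatorname{tr}\Gamma_i)$ converge, say to $\bar Q_i$. Define

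$$T=\{i:\bar Q_i\ne0\},\qquad U=\operatorname{range}\Big(C_b+\sum_iL_i\bar Q_iL_i^T\Big).$$

Then $\Gamma_i\to0$ for $i\notin T$. The space $U$ contains $\operatorname{range}B$, and it contains a nonzero vector $u_i\in\operatorname{range}L_i$ for each $i\in T$.

**Lemma 1.** *We have $\dim U\le\rho$, $L\hat S\to B$, and $\operatorname{range}B\subseteq\operatorname{range}L_T$.*

**Proof.** Apply $x\ge\log(1+x)$ to the eigenvalues of $C_b\Sigma_b^{-1}$, and then use $\Gamma_i\succeq Q_i$:

$$\mathcal L(\Gamma)\ \ge\ \log|\Sigma_b+C_b|\ \ge\ \log\Big|\varepsilon I+C_b+\sum_iL_iQ_iL_i^T\Big|\ \ge\ (d_b-\dim U)\log\varepsilon-O(1).$$

The last step holds because $\dim U$ eigenvalues stay bounded away from zero and the others are at least $\varepsilon$. Comparison with Eq. (7) gives $\dim U\le\rho$.

Since $\log|\Sigma_b|\ge d_b\log\varepsilon$, Eq. (7) also gives $\operatorname{tr}[C_b\Sigma_b^{-1}]=O(\log(1/\varepsilon))$. Using $\Sigma_\varepsilon^2\preceq\|\Sigma_\varepsilon\|\Sigma_b$, we obtain

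$$\|B-L\hat S\|_F^2=\|\Sigma_\varepsilon\Sigma_b^{-1}B\|_F^2\le\|\Sigma_\varepsilon\|\operatorname{tr}[C_b\Sigma_b^{-1}]\to0.$$

Finally, Eq. (6) gives $\hat S_i\to0$ for $i\notin T$. Thus $B=\lim\sum_{i\in T}L_i\hat S_i$ has its columns in $\operatorname{range}L_T$. ∎

**Lemma 2.** *Under (a) or (b), the matrix $L_{A\cup T}$ has full column rank.*

**Proof.** Under (a), any $\rho d_c+1$ or fewer columns of $L$ are independent. By genericity, a set $J$ of at most $\rho$ voxels with $\operatorname{range}B\subseteq\operatorname{range}L_J$ must therefore contain $A$. Suppose $|T|>\rho$, and choose $J\subset T$ of size $\rho$ that omits some active voxel. The vectors $u_i$, $i\in J$, are independent, so they span $U\supseteq\operatorname{range}B$, a contradiction. Hence $|T|\le\rho$, and taking $J=T$ gives $A\subseteq T$. So $L_{A\cup T}$ has at most $\rho d_c$ columns.

Under (b), the columns of any $d_a+\rho-r+1$ or fewer voxels are independent. In particular, $W=\sum_{i\in A}\operatorname{range}(L_iS_i)$ has dimension $\rho$. Both $U$ and $W$ contain $\operatorname{range}B$, so $\dim(U+W)\le2\rho-r$. If $T\setminus A$ contained $\rho-r+1$ voxels, their vectors $u_i$ and a basis of $W$ would give $2\rho-r+1$ independent vectors in $U+W$. Hence $|A\cup T|\le d_a+\rho-r$. ∎

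To finish, let $Y=[\,\hat S-S,\ K^{1/2}\,]$, with one row block $Y_i$ per voxel. We have $LY\to0$, because $L\hat S\to B$ and

$$LKL^T=\Sigma_\varepsilon-\Sigma_\varepsilon\Sigma_b^{-1}\Sigma_\varepsilon\preceq\Sigma_\varepsilon .$$

For $i\notin A\cup T$, Eq. (6) gives $Y_iY_i^T=\Gamma_i\to0$. By Lemma 2, the remaining blocks of $Y$ tend to zero as well. Thus $\hat S\to S$ and $K\to0$, and Eq. (6) gives $\Gamma_i\to S_iS_i^T=C_{ii}$. ∎

### Property 2

Now $C_b=L\Gamma^*L^T\neq0$. Let $c$ be its smallest positive eigenvalue, and put $\delta=r\sqrt{\|\Sigma_\varepsilon\|/c}$, which tends to zero. At a local minimizer, define

$$M=\Sigma_b^{-1/2}C_b\Sigma_b^{-1/2},\qquad P=\Sigma_b^{-1/2}L\Gamma L^T\Sigma_b^{-1/2}.$$

Then $M\succeq0$ has rank $r$, and $0\preceq P\preceq I$. The conditions in Eq. (5) become

$$\operatorname{tr}M^2\le\operatorname{tr}M,\qquad \operatorname{tr}[MP]=\operatorname{tr}P.$$

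Cauchy–Schwarz gives $(\operatorname{tr}M)^2\le r\operatorname{tr}M^2$, so $\operatorname{tr}M^2\le\operatorname{tr}M\le r$.

It follows that $C_b\preceq r\Sigma_b$, so $\Sigma_b$ has $r$ eigenvalues of size at least $c/r$. Since $P\succeq I-\|\Sigma_\varepsilon\|\Sigma_b^{-1}$, the matrix $P$ has $r$ eigenvalues of size at least $1-\delta^2/r$. Therefore

$$r-\delta^2\le\operatorname{tr}P=\operatorname{tr}[MP]\le\operatorname{tr}M\le r, \tag{8}$$

and

$$\|M-P\|_F^2=\operatorname{tr}M^2-2\operatorname{tr}P+\operatorname{tr}P^2\le r-\operatorname{tr}P\le\delta^2 .$$

But $M-P=\Sigma_b^{-1/2}(C_b+\Sigma_\varepsilon)\Sigma_b^{-1/2}-I$, so

$$(1-\delta)\Sigma_b\preceq C_b+\Sigma_\varepsilon\preceq(1+\delta)\Sigma_b. \tag{9}$$

This proves $\Sigma_b\to C_b$. Eqs. (8) and (9) also give

$$\mathcal L(\Gamma)=r+\log|C_b+\Sigma_\varepsilon|+O(\delta), \tag{10}$$

uniformly over all local minimizers. The global minimizers are among them, so $\mathcal L(\Gamma)-\min\mathcal L=O(\delta)\to0$.

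If the hypotheses of Property 1 also hold, then $L_A$ has full column rank, so $C_b=L\Gamma^*L^T$ has rank $\rho$. Eq. (10) then implies Eq. (7), and the proof of Property 1 gives $\Gamma\to\Gamma^*$ and $\hat S\to S$. ∎

The derivation of Eq. (9) also applies at $\Sigma_\varepsilon=0$ itself, on the set where $\Sigma_b$ is invertible. There $\delta=0$, so any local minimizer has $\Sigma_b=C_b$ exactly and is global.
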